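# Breakdown and Exact Fit of Weighted Repeated Medians by Counting Signs

Claude

*Autonomous unpublished manuscript*

We give a short proof of the results of Fried, Einbeck and Gather on the breakdown point and the exact fit point of weighted repeated medians, for positive weights and fixed distinct design points. Both quantities are determined by how few non-zero responses can produce a non-zero slope, and one lemma on the signs of pairwise slopes gives the upper bounds. We recover the bounds for arbitrary weights in full. We also recover the exact formula for monotonic or symmetric bell-shaped weights, except in one configuration with a dominant central weight. There the formula is false if tied medians are defined by midpoints, and we give the correct value. If upper medians are used, there is no exception.

KEY WORDS: Repeated median; Weighted median; Robust regression; Breakdown point; Exact fit.

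## 1 Introduction

A filter for signal extraction should ignore short patches of outliers. Its resistance within a window is measured by the breakdown point (Donoho and Huber 1983) and by the exact fit point (Rousseeuw and Leroy 1987, Section 3.4). The repeated median of Siegel (1982) is highly resistant in both senses. Fried, Einbeck and Gather (2005, 2007), hereafter FEG, localize it by weights and quantify the resulting loss of robustness. Their Proposition 1 bounds both quantities for arbitrary weights, and their Proposition 2 states that the lower bound is exact for monotonic and for symmetric bell-shaped weights.

We know of no proofs of these results other than theirs. All comparisons below refer to their 2005 report; we have not checked the proofs in the journal version. The report combines a boundedness argument with two outside results: an inequality between the exact fit and the breakdown point, and the maximal breakdown point of equivariant estimators. It analyses one contaminated sample for the general upper bound and two more for the exact formula, treating the level separately for each proposition.

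The proof given here needs no outside result. The level and the question of boundedness are disposed of once, at the start. After that we only ask whether medians are zero or positive, and a single test sample serves both propositions.

Several ingredients are borrowed. The majority argument for the lower bound goes back to Siegel (1982) and appears in weighted form in FEG. Putting the outliers on a line through an unmodified observation is the idea of FEG, who also observe that the estimator is Lipschitz continuous. Rescaling a failed exact fit to produce breakdown is standard (Rousseeuw and Leroy 1987), and equality of the two quantities is known for $L_1$-regression (He, Jurečková, Koenker and Portnoy 1990; Ellis and Morgenthaler 1992). Our contribution is the common criterion in Lemma 2, the choice of pivots which makes it easy to verify, and the correction in Proposition 3.

Section 2 defines the estimator. Section 3 contains the statements and proofs, and Section 4 concludes.

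## 2 Weighted and repeated medians

### 2.1 Weighted medians

Consider real entries $a_i$ with positive weights $w_i$. The lower median is the smallest entry such that the entries not above it carry at least half of the weight. The upper median is defined symmetrically. Following FEG, we take the weighted median $\operatorname{med}_i\, w_i\diamond a_i$ to be the midpoint of the two. We need two facts.

**(M1)** If the entries lying in some interval carry more than half of the weight, the weighted median lies in that interval. The interval may be a point or a half-line, open or closed.

**(M2)** If all entries equal $0$ or $a>0$, and the latter carry at least half of the weight, the weighted median is at least $a/2$.

For (M1), note that the entries not above the lower median and the entries not below it each carry at least half of the weight. Both groups therefore meet the interval, which thus contains the lower median. The same holds for the upper median. In (M2), the upper median is $a$ and the lower median is non-negative.

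### 2.2 Weighted repeated medians

Let $n\ge2$ and $N=\{1,\dots,n\}$. Fix design points $x_1<\dots<x_n$, a target point $x$, positive level weights $w_i$ and positive slope weights $v_i$ (the $\tilde w_i$ of FEG). For responses $y=(y_1,\dots,y_n)$ put

$$
m_i(y)=\operatorname{med}_{j\ne i}\; v_j\diamond\frac{y_i-y_j}{x_i-x_j},\qquad
\beta(y)=\operatorname{med}_i\; v_i\diamond m_i(y),
$$

$$
\mu(y)=\operatorname{med}_i\; w_i\diamond\bigl(y_i-(x_i-x)\beta(y)\bigr).
$$

The weighted repeated median (WRM) is $T=(\mu,\beta)$. We call the weighted list of slopes defining $m_i$ *row $i$*, and write $v(A)=\sum_{i\in A}v_i$.

The slope weights are *monotonic* if they are non-decreasing or non-increasing in $i$. They are *symmetric bell-shaped* if $v_i=v_{n+1-i}$ for all $i$ and they do not decrease towards the middle of the window. No shape is required of the level weights.

## 3 Analytical properties

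The *breakdown point* is the smallest fraction of the responses in a sample whose replacement can make $T$ unbounded. The *exact fit point* is the smallest fraction of the responses in a collinear sample whose replacement can make the fitted line differ from the original line. The design stays fixed.

Order the weights as $v_{[1]}\ge\dots\ge v_{[n]}$ and $w_{[1]}\ge\dots\ge w_{[n]}$. Let $k_l$, $k_s$ and $k_s'$ be the smallest positive integers $k$ satisfying, respectively,

$$
\sum_{i\le k}w_{[i]}\ge\sum_{i>k}w_{[i]},\qquad
\sum_{i\le k}v_{[i]}\ge\sum_{i>k+1}v_{[i]},\qquad
\sum_{2\le i\le k}v_{[i]}\ge\sum_{i>k}v_{[i]}.
$$

Note that $k_s\le n-1$.

### 3.1 Equivariance and reduction to the slope

A weighted median commutes with affine maps of its entries and is non-decreasing in each entry. Hence it is Lipschitz continuous in the maximum norm. It follows that $T$ is Lipschitz continuous, that $T(ty)=tT(y)$, and that adding a line to the responses adds this line to the fit.

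Let $K$ be the smallest number of non-zero entries of a sample $z$ with $\beta(z)\neq0$.

**Lemma 1** *At every sample, the breakdown point of the WRM equals its exact fit point. The common value is $\varepsilon=\min\{K,k_l\}/n$.*

**Proof of Lemma 1.** Replacing up to $k$ responses turns $y$ into $y+z$, where $z$ has at most $k$ non-zero entries. By Lipschitz continuity, $T(y+z)-T(z)$ is bounded in $z$. For collinear $y$ we have $T(y+z)=T(y)+T(z)$. So if $T(z)=0$ for all such $z$, there is neither breakdown nor loss of exact fit. If $T(z)\ne0$ for one such $z$, the exact fit is lost and $T(y+tz)=tT(z)+O(1)$ is unbounded as $t\to\infty$.

It remains to find the fewest non-zero entries needed for $T(z)\neq0$. Whenever $\beta(z)=0$, the level is $\operatorname{med}_i\, w_i\diamond z_i$. By (M1) this median vanishes if $z$ has fewer than $k_l$ non-zero entries. By (M2) it is positive if $z$ is the indicator of the positions of the $k_l$ largest level weights. □

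### 3.2 Resistance to outliers

The next lemma is the source of the upper bounds.

**Lemma 2** *Let $p\in J\subset N$ and $I=J\setminus\{p\}$. For $i\in I$ let $B_i$ be the set of $j\notin J$ such that $i$ lies between $p$ and $j$. If $v(I)\ge v(N\setminus J)$, and each $B_i$ carries less than half of the weight of row $i$, then $K\le|I|$.*

**Proof of Lemma 2.** Put $z_i=x_i-x_p$ for $i\in I$, and $z_i=0$ otherwise. Row $p$ has entries $1$ on $I$ and $0$ elsewhere, so $m_p>0$ by (M2). For $i\in I$, row $i$ has entries $1$ on $J\setminus\{i\}$ and $(x_i-x_p)/(x_i-x_j)$ at $j\notin J$. These are positive outside $B_i$, so $m_i>0$ by (M1). Since $v(J)>v(N\setminus J)$, (M1) gives $\beta(z)>0$. □

**Proposition 1** *For arbitrary positive weights, the breakdown and exact fit point $\varepsilon$ of the WRM satisfies*

*a) $\varepsilon\ge\min\{k_s,k_l\}/n$;*

*b) $\varepsilon\le\min\{k_s'-1,k_l\}/n$;*

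*c) $\varepsilon\le\lfloor n/2\rfloor/n$, with equality for the unweighted repeated median.*

**Proof of Proposition 1.** By Lemma 1, it suffices to bound $K$.

a) Let $z$ vanish outside a set $I$ with $|I|<k_s$. By the definition of $k_s$,

$$
v(I)<v\bigl(N\setminus(I\cup\{j\})\bigr)\quad\text{for all } j\notin I. \tag{1}
$$

So (M1) gives $m_j=0$ for all $j\notin I$. These $j$ carry more than half of the total weight, whence $\beta(z)=0$. Thus $K\ge k_s$.

b) Let $J$ be the positions of the $k_s'$ largest slope weights. Then $v(J\setminus\{i\})\ge v(N\setminus J)$ for every $i\in J$. If $J=N$, all $B_i$ are empty for any choice of $p$. Otherwise choose $p\in J$ adjacent to an index $q\notin J$. No $B_i$ contains $q$, so $v(B_i)<v(N\setminus J)\le v(J\setminus\{i\})$. In both cases Lemma 2 gives $K\le k_s'-1$.

c) For $k=\lfloor n/2\rfloor+1$, the left sum in the definition of $k_s'$ has at least as many terms as the right sum, and its terms are at least as large. Hence $k_s'-1\le\lfloor n/2\rfloor$. For equal weights $k_s=\lfloor n/2\rfloor\le k_l$, so a) gives equality. □

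We say that the *centre dominates* if the slope weights are symmetric bell-shaped, $n\ge5$ is odd, and $k_s=1$. This case is postponed to Section 3.3.

**Proposition 2** *If the slope weights are monotonic or symmetric bell-shaped, and the centre does not dominate, then $\varepsilon=\min\{k_s,k_l\}/n$.*

**Proof of Proposition 2.** Let $k_s\le k<n$. Take $I$ to be the positions of the $k$ largest slope weights and $p$ the position of the next largest, with ties resolved as below. Then the first condition of Lemma 2 holds.

For monotonic weights, take $I$ to be a block at one end of the window and $p$ its neighbour. All $B_i$ are empty.

For symmetric bell-shaped weights, take

$$
r=\lfloor (n-k)/2\rfloor,\qquad p=\lceil (n-k)/2\rceil,\qquad I=\{p+1,\dots,n-r\}.
$$

Each $B_i$ consists of the last $r$ indices. The first $r$ indices also occur in row $i$ and have the same total weight. So $B_i$ carries less than half of the weight of the row provided that $2r<n-1$. This holds unless $k=1$ and $n$ is odd.

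Lemma 2 with $k=k_s$ now gives $K\le k_s$, except for bell-shaped weights with $k_s=1$ and $n$ odd. Under our assumptions this leaves only $n=3$, which is covered by Proposition 1c). Lemma 1 and Proposition 1a) complete the proof. □

The symmetry of the bell cannot be dropped. FEG note that the unimodal weights $(1,1,1,3,2)$ do not attain the lower bound.

### 3.3 A dominant centre

FEG state their Proposition 2 without excluding a dominant centre. In that generality it is false.

Take $n=5$, $x_i=i$ and $v=w=(1,2,4,2,1)$. Then $k_s=1$ and $k_l=2$, so the formula gives $1/5$. However, a spike at the centre has no effect: for $z=(0,0,1,0,0)$ the inner medians are $(0,\tfrac12,0,-\tfrac12,0)$, and $T(z)=0$. The true value is $2/5$, as the following result shows. It settles all cases left open by Proposition 2.

**Proposition 3** *Suppose that the centre dominates, and let $c=(n+1)/2$. If $x_c=(x_1+x_n)/2$ and $k_l\ge2$, then $\varepsilon=2/n$. Otherwise $\varepsilon=1/n=\min\{k_s,k_l\}/n$.*

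**Proof of Proposition 3.** The proof of Proposition 2 with $k=2$ gives $K\le2$. By Lemma 1 it remains to show that $K=2$ exactly when $x_c=(x_1+x_n)/2$.

For $i\ne c$ the set $I=\{i\}$ satisfies (1). Indeed, $N\setminus\{i,j\}$ has at least three elements and contains $c$ or $n+1-i$, both of weight at least $v_i$. A single non-zero response away from the centre therefore gives slope zero. By scale equivariance, we need only examine the indicator $z$ of $\{c\}$.

For this sample, the positive and the negative entries of row $c$ have equal weight, so

$$
m_c=\frac12\left(\frac1{x_c-x_1}-\frac1{x_n-x_c}\right).
$$

If $x_c=(x_1+x_n)/2$, then $m_c=0$. Hence $m_j\ge0$ for $j\le c$ and $m_j\le0$ for $j\ge c$. Each of these two ranges carries more than half of the weight, so $\beta(z)=0$.

Otherwise we may assume $m_c>0$, reflecting the design if necessary. Since $k_s=1$, we have $v_c\ge v(N\setminus\{c-1,c\})$. Thus $m_{c-1}>0$ by (M2), and $\{c-1,c\}$ carries more than half of the weight. Hence $\beta(z)>0$. □

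The exception is due to the midpoint rule. Suppose that upper medians are used throughout, as in equation (4) of FEG. Then (M1), (M2) and the properties in Section 3.1 remain valid, with scale equivariance for $t>0$, which is all that Lemma 1 needs. So Propositions 1 and 2 hold unchanged. If the centre dominates, the sample above has $m_c=1/(x_c-x_1)>0$, and the last paragraph of the proof gives $K=1$. With upper medians, the formula of FEG therefore holds without exception.

## 4 Conclusions

For a fixed design with distinct points and positive weights, the breakdown and the exact fit point of a weighted repeated median coincide. The bounds of FEG follow from a majority count and one test sample. The same sample gives their exact formula for monotonic or symmetric bell-shaped slope weights, unless the centre dominates. In that case the formula fails under the midpoint rule precisely when $x_c$ is the midpoint of the window and $k_l\ge2$. The estimator then resists one more outlier than predicted.

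The filters studied by FEG are not affected. A dominant centre requires $v_c\ge v_{c+1}+2v_{c+2}$, which holds neither for their Epanechnikov weights nor for their inverse square root weights on the equidistant design they use.
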